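\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Detection of person-to-person transmission from the isolation times of a subcritical birth and death process with immigration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a stationary subcritical linear birth and death process with immigration in which the infectious period has an arbitrary distribution.
Only the isolation (death) times, or their periodic counts, are observed.
We ask whether such data can establish person-to-person transmission when the competing explanation is an arbitrary random environment, that is, a Cox process.
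We first show that the isolation times form a permanental process with an explicit kernel.
Second, we give a necessary and sufficient condition for them to form a Cox process.
It holds for every mixture of exponential periods, and fails for every non-exponential period with coefficient of variation at most one.
Third, we prove that periodic counts reveal transmission, however long the reporting interval, if the infectious period has all exponential moments, or has a distribution function which is $o(x^3)$ at zero, or is Gamma with shape larger than one.
For Gamma and Weibull periods, transmission can thus be detected consistently from counts if the shape exceeds one, and otherwise cannot be detected even from exact times.
\end{abstract}

\section{Introduction}

Typhoid fever and cholera can be caught from another patient or from contaminated water. The two routes call for different public health measures, but surveillance systems only record when cases are declared. Bouzalmat, de Saporta and Manou-Abi \cite{BSM} describe this situation by a linear birth and death process with immigration (LBDI). Births are transmissions, immigration is contamination by the environment, and deaths are isolations of patients. They estimate the three rates from periodic counts of isolated cases in Mayotte.

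In such a model the environment acts at a constant rate, so every cluster of cases is attributed to transmission. A real environment fluctuates, and produces clusters too. One should therefore know whether the data can show that there is any transmission at all. This is the problem of true versus apparent contagion \cite{Feller,Bartlett}. Without transmission, cases are independent given the environment and form a Cox process. The question is whether the isolation times of the epidemic also form a Cox process.

For exponential infectious periods they do. Clifford and Wei \cite{CW} proved that the deaths of the LBDI process form a Cox process driven by a squared radial Ornstein--Uhlenbeck process; see \cite{WCF} for interacting Markovian populations. The closest recent work is \cite{Hawkes}, which determines the stationary linear Hawkes processes that are Cox and gives a consistent test from event times. In a Hawkes process all individuals have the same infectivity profile. Here a patient is observed at the random time when he or she stops transmitting, and the two settings meet when the period is constant. To our knowledge the question has remained open for general infectious periods. There are two difficulties.

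First, the number of infected individuals is no longer Markovian. Its distribution at a fixed time is known \cite{Lambert11,Richard}, thanks to the contour process of Lambert \cite{Lambert10}, but we need the joint law of all the isolation times.

Second, one must exclude every possible environment, at one given value of the immigration rate. With periodic counts this must be done on a fixed grid, whose mesh may be much longer than the infectious period.

We solve the problem completely for isolation times in the stationary subcritical regime. These times form a permanental process (Theorem~\ref{th:law}). It is a Cox process if and only if an explicit function of the contact rate and of the period distribution is the Laplace exponent of a L\'evy process without negative jumps (Theorem~\ref{th:cox}). The periods that hide transmission form an infinite-dimensional class, and the exponential distribution is its least dispersed member. For periodic counts we do not obtain a full characterization. We prove that transmission remains visible at every mesh under each of three conditions (Theorem~\ref{th:counts}), which settles the Gamma, Weibull, log-normal, inverse Gaussian and bounded periods. Theorem~\ref{th:test} translates these results into statements on tests.

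Several ingredients come from earlier work. Permanental processes are studied in \cite{VJ,ST}. Infinitely divisible permanental fields are related to Markov processes and loop soups in \cite{EK,FR}; in our setting infinite divisibility would amount to assuming the Cox property for all immigration rates at once. The sign condition that we use instead is a version of Vere-Jones' condition $K(x,y)K(y,x)\geq0$ \cite{VJ}. When the L\'evy process exists, our Volterra equations are those of the generalized scale functions of \cite{LP}, whose link with permanental fields appears in \cite{LZ}.

Section~\ref{sec:model} defines the model and the hypothesis to be tested. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:examples} applies them to usual distributions, and Section~\ref{sec:ccl} concludes.

\section{Model and observation framework}
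\label{sec:model}

We describe in turn the epidemic, the observations together with the competing explanation, and the plan of the argument.

\subsection{Birth and death process with general infectious periods}

Infections from the environment occur at the points of a Poisson process of rate $\nu>0$ on $\R$. Each infected individual stays infectious for a period distributed as a random variable $L\in(0,\infty)$, infects new individuals at rate $\lambda>0$ during this period, and is then isolated. Individuals behave independently. Throughout the paper we assume that
\[
R=\lambda\,\E[L]<1 .
\]
An exponential $L$ gives the stationary LBDI process of \cite{BSM}. We set
\[
r=\frac{\nu}{\lambda},\qquad \kappa=\frac{\lambda}{1-R},\qquad \varphi(s)=\E[e^{-sL}],
\]
and write $\hat g(s)=\int_0^\infty e^{-sx}g(x)\dd x$ for the Laplace transform of a function $g$.

Let $L_1^*,L_2^*,\dots$ have density $\PP(L>x)/\E[L]$ and be independent of each other and of $L$. Define
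\begin{equation}\label{eq:k}
k(x)=\lambda\sum_{n\geq0}R^n\,\PP(L+L_1^*+\dots+L_n^*\leq x),\qquad K(x)=\kappa-k(x),\qquad x\in\R .
\end{equation}
The function $k$ is right-continuous and nondecreasing, vanishes on $(-\infty,0]$, and tends to $\kappa$. Summing the geometric series gives
\begin{equation}\label{eq:Psi}
\hat k(s)=\frac{\lambda\varphi(s)}{s-\lambda+\lambda\varphi(s)}=\frac1{\Psi(s)},\qquad\text{where}\quad \Psi(s)=1+\frac{s-\lambda}{\lambda\varphi(s)} .
\end{equation}
Hence $\Psi$ is a bijection of $(0,\infty)$ with positive derivative, and $\Psi(\lambda)=1$. The ratio $\Psi(s)/s$ tends to $1/\kappa$ at $0$ and to infinity at infinity.

\subsection{Isolation times and periodic counts}

Let $N$ be the point process of isolation times. It is stationary with intensity $\nu/(1-R)$. Given a mesh $\Delta>0$, the periodic counts are
\[
Y_n=N(I_n),\qquad I_n=(n\Delta,(n+1)\Delta],\quad n\in\mathbb{Z}.
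\]

Suppose instead that there is no transmission. Given the environment, infections form a Poisson process with an arbitrary intensity, and patients are isolated after independent delays with an unspecified distribution. Then $N$ is a \emph{Cox process}: conditionally on a locally finite random measure $\Lambda$, it is Poisson with intensity $\Lambda$. Every Cox process arises in this way, already with a constant delay. The null hypothesis is therefore
\[
\mathcal H_0:\quad N\text{ is a Cox process.}
\]
No stationarity, mixing or moment assumption is made on $\Lambda$. The count sequences allowed by $\mathcal H_0$ are exactly the \emph{mixed Poisson} ones: conditionally on some nonnegative random sequence $(\Lambda_n)$, the $Y_n$ are independent Poisson variables with means $\Lambda_n$.

\subsection{Strategy}

The first step is to compute the generating functional of $N$. Under $\mathcal H_0$ it equals $\E[e^{-\Lambda(f)}]$, where $\Lambda(f)=\int f\dd\Lambda$. It is then a nonincreasing function of $f$, even at functions $f$ where it has no probabilistic meaning for the epidemic.

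The second step exploits this monotonicity. We take $f$ equal to a constant $c>0$ on a long interval, and negative on a short one, up to the point where the expectation blows up. Neither this point nor the direction of monotonicity depends on $r$. We obtain a sign condition on the solution of a renewal equation. With exact times it holds pointwise and produces a L\'evy process. With counts it only holds on average over each $I_n$, and we must show that the oscillations of the solution survive this averaging.

\section{Detection of transmission}
\label{sec:results}

\subsection{Analytical expression of the law of the observations}

For a bounded measurable function $f$ with compact support, set
\begin{equation}\label{eq:D}
D(f)=1+\kappa\sum_{n\geq1}\int_{x_1<\dots<x_n}\prod_{i=1}^nf(x_i)\prod_{i=1}^{n-1}k(x_{i+1}-x_i)\dd x_1\cdots\mathrm{d}x_n .
\end{equation}
The term of order $n$ is bounded by $(\kappa\|f\|_1)^n/n!$, so $D$ is an entire function of $f$.

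\begin{theorem}\label{th:law}
For every measurable $f:\R\to[0,1]$ with compact support,
\begin{equation}\label{eq:law}
\E\Big[\prod_{x\in N}\big(1-f(x)\big)\Big]=D(f)^{-r}.
\end{equation}
Moreover $D(f)$ is the Fredholm determinant of the kernel $K(y-x)f(y)$. Thus $N$ is a permanental process: its factorial moment densities are
\[
\sum_{\sigma\in\mathfrak S_n}r^{\mathrm{cyc}(\sigma)}\prod_{i=1}^nK(x_{\sigma(i)}-x_i),
\]
where $\mathrm{cyc}(\sigma)$ is the number of cycles of $\sigma$. The law of $N$ is invariant under time reversal.
\end{theorem}

The proof is given in Section~\ref{pf:law}. The choice $f=\sum_n(1-z_n)\1_{I_n}$ gives the joint generating function of the periodic counts.

\subsection{Observation of the isolation times}

\begin{theorem}\label{th:cox}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $N$ is a Cox process.
\item[(b)] There is a L\'evy process $\xi$ without negative jumps such that $\E[e^{-s\xi_t}]=e^{t\Psi(s)}$ for $s,t>0$.
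\item[(c)] There are $d\geq0$ and a function $m\geq0$, with $\int_0^\infty(1\wedge x)m(x)\dd x<\infty$, such that
\begin{equation}\label{eq:criterion}
\frac1{\varphi(s)}=1+ds+\int_0^\infty(1-e^{-sx})m(x)\dd x\qquad\text{and}\qquad x\mapsto e^{-\lambda x}m(x)\text{ is nonincreasing.}
\end{equation}
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{pf:cox}. The criterion does not involve $\nu$. When it holds, the environment that mimics the epidemic is stationary and explicit: it is the total occupation measure of a Poisson family of excursions of $\xi$.

\begin{cor}\label{cor}
If $L$ is a mixture of exponential distributions, then $N$ is a Cox process. If $\Var(L)\leq\E[L]^2$ and $L$ is not exponential, then $N$ is not a Cox process.
\end{cor}

Indeed, in the first case $\varphi$ is a Stieltjes function. Hence $1/\varphi$ is a complete Bernstein function \cite[Theorem 7.3]{SSV}, which means that it has the form \eqref{eq:criterion} with $m$ completely monotone. For the second case, differentiating \eqref{eq:criterion} twice at $0$ gives $\Var(L)-\E[L]^2=\int_0^\infty x^2m(x)\dd x$, and $m=0$ corresponds to the exponential distribution.

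\subsection{Observation of periodic counts}

If $N$ is Cox, its counts are mixed Poisson for every mesh. The next result goes in the other direction, with no restriction on the mesh.

\begin{theorem}\label{th:counts}
Assume that one of the following conditions holds:
\begin{enumerate}
\item[(i)] $\E[e^{\theta L}]<\infty$ for every $\theta>0$;
\item[(ii)] $\PP(L\leq x)=o(x^3)$ as $x\to0$;
\item[(iii)] $L$ has a Gamma distribution with shape larger than $1$.
\end{enumerate}
Then for every $\Delta>0$ the sequence $(Y_n)$ is not mixed Poisson.
\end{theorem}

The proof is given in Section~\ref{pf:counts}. The statistical meaning of Theorems~\ref{th:cox} and \ref{th:counts} is the following alternative.

\begin{theorem}\label{th:test}
Fix $\Delta>0$ and $\alpha\in(0,1)$. There are tests based on $Y_0,\dots,Y_{n-1}$, which do not depend on $\lambda$, $\nu$ or the law of $L$, such that
\begin{itemize}
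\item for every $n$, the probability of rejection is at most $\alpha$ under every law in $\mathcal H_0$;
\item the power tends to $1$ as $n\to\infty$ under every epidemic whose counts are not mixed Poisson.
\end{itemize}
If the counts of the epidemic are mixed Poisson, every test of level $\alpha$ has power at most $\alpha$. The same statements hold for tests based on the isolation times in $(0,n]$, with ``Cox'' in place of ``mixed Poisson''.
\end{theorem}

The proof, in Section~\ref{pf:test}, is a standard separation argument; compare \cite{Hawkes} for exact times.

Theorems~\ref{th:cox}, \ref{th:counts} and \ref{th:test} are unchanged if each case is reported independently with probability $p\in(0,1]$. Indeed, the reported cases have generating functional $D(pf)^{-r}$. By analytic continuation along $t\mapsto tf$, they are Cox with intensity $\Lambda$ if and only if $N$ is Cox with intensity $\Lambda/p$, and likewise for counts.

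\section{Proofs}
\label{sec:proofs}

For $f$ bounded with compact support, let $H_f$ and $V_f$ be the unique bounded solutions of the Volterra equations
\begin{equation}\label{eq:HV}
H_f(x)=1+\int k(x-y)f(y)H_f(y)\dd y,\qquad V_f(x)=1+\int k(y-x)f(y)V_f(y)\dd y .
\end{equation}
They are continuous. By iteration, they are sums over increasing chains of points as in \eqref{eq:D}, which end at $x$ for $H_f$ and start at $x$ for $V_f$. Splitting a chain at one of its points gives
\begin{equation}\label{eq:dD}
D(f)=1+\kappa\int fH_f=1+\kappa\int fV_f,\qquad \frac{\mathrm d}{\mathrm du}D(f+uh)\Big|_{u=0}=\kappa\int hH_fV_f .
\end{equation}

\subsection{Proof of Theorem \ref{th:law}}
\label{pf:law}

\begin{proof}
Let $1-u(t)$ be the expectation of $\prod(1-f(x))$ over the isolation times of an individual infected at time $t$ and of all its descendants. This family has mean size $1/(1-R)$, so $\int u\leq\|f\|_1/(1-R)$. The left side of \eqref{eq:law} equals $\exp(-\nu\int u)$, and the branching property gives
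\[
1-u(t)=\E\Big[\big(1-f(t+L)\big)\exp\Big(-\lambda\int_t^{t+L}u\Big)\Big].
\]
Set $V(t)=\exp(\lambda\int_t^\infty u)$ and $v=uV$. Both are bounded, and $V(t)=1+\lambda\int_t^\infty v$. Multiplying the last display by $V(t)$ makes it linear:
\[
v(t)=\E[V(t)-V(t+L)]+\E[(fV)(t+L)]=R\,\E[v(t+L_1^*)]+\E[(fV)(t+L)].
\]
Since $R<1$, iteration gives $\lambda v(t)=\int(fV)(t+x)\,k(\mathrm dx)$. Integrating over $(t,\infty)$ shows that $V=V_f$. Therefore $V(-\infty)=1+\kappa\int fV_f=D(f)$, and $\exp(-\nu\int u)=V(-\infty)^{-r}$ proves \eqref{eq:law}.

For $x_1<\dots<x_n$, the matrix $(K(x_j-x_i))_{i,j}$ equals $\kappa$ on and below the diagonal. Subtract the last row from the others and expand along the first column. This gives
\[
\det\big(K(x_j-x_i)\big)=\kappa\prod_{i<n}k(x_{i+1}-x_i),
\]
so \eqref{eq:D} is the Fredholm series. The moment densities follow from the expansion of its power $-r$ in permanents \cite{VJ,ST}. Finally, \eqref{eq:D} is unchanged when $f(x)$ is replaced by $f(-x)$.
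\end{proof}

\subsection{Proof of Theorem \ref{th:cox}}
\label{pf:cox}

We shall repeatedly use Landau's theorem \cite[Chapter II, Theorem 5b]{Widder}: the Laplace transform of a positive measure on $[0,\infty)$ is singular at its abscissa of convergence. By a \emph{step function} we mean a function with compact support which is constant on each $I_n$.

\begin{lemma}\label{lem:mono}
Assume that the counts of mesh $\Delta$ are mixed Poisson. Let $g,h,h'$ be nonnegative step functions such that $D(g-th)>0$ for all $t\in[0,1]$. Then $\int h'H_{g-h}V_{g-h}\geq0$.
\end{lemma}

\begin{proof}
For a step function $f$ with values $f_n$, write $\Lambda(f)=\sum f_n\Lambda_n$. By Theorem~\ref{th:law}, $\E[e^{-\Lambda(f)}]=D(f)^{-r}$ when $0\leq f\leq1$. Since $D\geq1$ on nonnegative functions, analytic continuation along $t\mapsto tf$ extends this to all step functions $f\geq0$.

For $u\geq0$, let $M_u(t)=\E[e^{-\Lambda(g+uh'-th)}]$. It is the transform of a positive measure, and equals $D(g+uh'-th)^{-r}$ for $t\leq0$. The function $D(g-th)^{-r}$ is analytic near $(-\infty,1]$, so $M_0(1)<\infty$ by Landau's theorem. Hence $M_u(1)<\infty$ for all $u\geq0$. By analytic continuation on $(-\infty,1)$ and continuity at $1$,
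\[
D(g-h+uh')=M_u(1)^{-1/r}.
\]
The right side is nondecreasing in $u$, and \eqref{eq:dD} concludes.
\end{proof}

We also need some renewal theory. For $c>0$, let $\Phi=\Phi(c)$ be the positive root of $\Psi=c$, and let $\beta=1/\Psi'(\Phi)$. Set
\begin{equation}\label{eq:Kc}
k_c=\sum_{n\geq1}c^{n-1}k^{*n},\qquad Z_c(x)=1+c\int_0^xk_c,\qquad K_c(x)=\beta e^{\Phi x}-k_c(x),\quad x\in\R,
\end{equation}
where $*$ is the convolution of functions. Then $\hat k_c=1/(\Psi-c)$ on $(\Phi,\infty)$, and $Z_c(x)=1+c\int_0^xk(x-y)Z_c(y)\dd y$. The function $ce^{-\Phi x}k(x)$ is a probability density with mean $1/(c\beta)$. The key renewal theorem thus gives
\begin{equation}\label{eq:renewal}
e^{-\Phi x}Z_c(x)\xrightarrow[x\to\infty]{}\frac{c\beta}{\Phi}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:cox}]
\textit{Step 1: (a) implies that $K_c\geq0$ for all $c>0$.} We only use that the counts are mixed Poisson for every mesh $2^{-i}$.

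Let $T$ be a positive integer, $g=c\1_{(-T,T]}$, and $h_\varepsilon=\varepsilon^{-1}\1_{(-\varepsilon,0]}$ with $\varepsilon$ dyadic. On $[-T,T]$ we have $H_g(x)=Z_c(T+x)$ and $V_g(x)=Z_c(T-x)$. Expand the chains for $g-ah_\varepsilon$ in powers of $a$. A chain with two points in $(-\varepsilon,0]$ contains a factor at most $k(\varepsilon)$, which tends to $0$ with $\varepsilon$. Only the terms of degree at most one survive. Hence, uniformly for bounded $a$,
\begin{align*}
D(g-ah_\varepsilon)&\to D(g)-a\kappa Z_c(T)^2,\\
H_{g-ah_\varepsilon}(x)&\to Z_c(T+x)-aZ_c(T)k_c(x),\qquad 0<x<T,
\end{align*}
and the second convergence is bounded. For such $x$ we also have $V_{g-ah_\varepsilon}(x)=Z_c(T-x)>0$.

If $0<a<D(g)/(\kappa Z_c(T)^2)$, Lemma~\ref{lem:mono} applies for small $\varepsilon$, with $h'$ the indicator of any dyadic subinterval of $(0,T]$. So the second limit is nonnegative almost everywhere, and everywhere by right-continuity. Letting $a$ increase to its bound gives
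\[
k_c(x)\leq\frac{\kappa Z_c(T+x)Z_c(T)}{1+\kappa c\int_0^{2T}Z_c}.
\]
By \eqref{eq:renewal}, the right side tends to $\beta e^{\Phi x}$ as $T\to\infty$. Thus $K_c\geq0$.

\smallskip
\textit{Step 2: the inequalities $K_c\geq0$ imply (b).} For $s>\Phi$,
\begin{equation}\label{eq:Kchat}
\hat K_c(s)=\frac{\beta}{s-\Phi}+\frac1{c-\Psi(s)} .
\end{equation}
The poles at $\Phi$ cancel, so the right side is analytic near $(0,\infty)$. By Landau's theorem, \eqref{eq:Kchat} holds for all $s>0$. Adding the integral over the negative half-line, we get
\[
\int_\R e^{-sx}K_c(x)\dd x=\frac1{c-\Psi(s)},\qquad 0<s<\Phi .
\]
Letting $s\downarrow0$ shows that $cK_c$ is a probability density. A compound Poisson variable $X_c$ with L\'evy measure $c^2K_c(x)\dd x$ therefore satisfies
\[
\log\E[e^{-sX_c}]=\frac{c\Psi(s)}{c-\Psi(s)},\qquad 0<s<\Phi.
\]
As $c\to\infty$, we have $\Phi\to\infty$ and this expression tends to $\Psi(s)$ for all $s>0$. Since $\Psi(0+)=0$, the continuity theorem (applied after an exponential tilting) shows that $X_c$ converges in law. The limit is infinitely divisible with Laplace transform $e^{\Psi}$.

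The second derivative at $s=1$ of the last display, namely $c^2\int_\R x^2e^{-x}K_c(x)\dd x$, stays bounded. Hence so does $c^2\int_{-\infty}^0x^2K_c(x)\dd x=2c^2\beta/\Phi^3$. The L\'evy measure of $X_c$ thus gives to $(-\infty,-\varepsilon)$ the mass
\[
c^2\beta\,\Phi^{-1}e^{-\varepsilon\Phi}=O(\Phi^2e^{-\varepsilon\Phi})\to0 .
\]
By \cite[Theorem 8.7]{Sato}, the limit has no negative jumps. This is (b).

\smallskip
\textit{Step 3: (b) implies (a).} By \eqref{eq:Psi}, $k$ is the scale function of $-\xi$. The process $\xi$ has mean $-1/\kappa$, and unbounded variation since $\Psi(s)/s\to\infty$. Its potential density from $x$ to $y$ is $\kappa-k(y-x)$; see \cite[Corollary 8.9]{Kyprianou} and let the killing rate tend to $0$.

Let $f\geq0$ be bounded with compact support, and $U(x)=\E_x[\exp(-\int_0^\infty f(\xi_t)\dd t)]$. The Markov property gives
\[
U(x)=1-\int K(y-x)f(y)U(y)\dd y=U_\infty+\int k(y-x)f(y)U(y)\dd y,
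\]
with $U_\infty=1-\kappa\int fU$. Hence $U=U_\infty V_f$, and then $U_\infty=1/D(f)$ by \eqref{eq:dD}. In particular $U(x)=1/D(f)$ for $x$ to the right of the support of $f$.

The running infimum of $\xi$ decreases continuously to $-\infty$, and $\xi$ spends no Lebesgue time at it. The excursions above it, indexed by their starting level $t$, form a Poisson process with intensity $\mathrm dt\otimes\mathbf n$, where $\mathbf n$ is the It\^o measure \cite[Chapters VI and VII]{Bertoin}. Writing $\zeta$ for the length of an excursion $e$, the exponential formula gives
\[
\log D(f)=\int_\R\mathbf n\Big[1-\exp\Big(-\int_0^\zeta f(t+e_u)\dd u\Big)\Big]\dd t .
\]
Now take a Poisson process of pairs $(t,e)$ with intensity $r\dd t\otimes\mathbf n$, and let $\Lambda$ be the sum of the occupation measures of the paths $t+e$. Then $\E[e^{-\Lambda(f)}]=D(f)^{-r}$. The measure $\Lambda$ is locally finite because $D(\varepsilon f)\to1$ as $\varepsilon\to0$. By Theorem~\ref{th:law}, the Cox process with intensity $\Lambda$ has the law of $N$.

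\smallskip
\textit{Step 4: (b) and (c) are equivalent.} This is a Wiener--Hopf computation of the type used in \cite{HK}. Consider an exponent
\[
\Psi_1(s)=bs+\sigma s^2+\int_0^\infty(e^{-sy}-1+sy\1_{y<1})\,\Pi(\mathrm dy),\qquad \sigma\geq0 .
\]
From $e^{-sy}-e^{-\lambda y}=-(s-\lambda)\int_0^ye^{-sx}e^{-\lambda(y-x)}\dd x$ we obtain
\begin{equation}\label{eq:WH}
\lambda\frac{\Psi_1(s)-\Psi_1(\lambda)}{s-\lambda}=\Psi_1(\lambda)+\lambda\sigma s+\int_0^\infty(1-e^{-sx})m(x)\dd x,
\quad e^{-\lambda x}m(x)=\lambda\int_{(x,\infty)}e^{-\lambda y}\,\Pi(\mathrm dy).
\end{equation}
For $\Psi_1=\Psi$ the left side is $1/\varphi(s)$, so (b) implies (c).

Conversely, assume (c), with $m$ right-continuous. Define $\Pi$ by the second relation in \eqref{eq:WH}. It is a L\'evy measure, because $\int_0^y(1\wedge x)e^{-\lambda(y-x)}\dd x$ is comparable to $1\wedge y^2$. Take $\sigma=d/\lambda$, and choose $b$ so that $\Psi_1(\lambda)=1$. Then \eqref{eq:WH} and \eqref{eq:criterion} give $\Psi_1=\Psi$.
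\end{proof}

\subsection{Proof of Theorem \ref{th:counts}}
\label{pf:counts}

Fix $\Delta$, and a multiple $\tau$ of $\Delta$ such that $k(\tau/2)>0$. A \emph{well} is an interval $J\subset(-\infty,0]$ of length $\tau$ which is a union of intervals $I_n$. The first lemma replaces Step 1 above.

\begin{lemma}\label{lem:well}
There is $\bar a<\infty$ with the following property. For every $c>0$ and every well $J$, there is $a\in(0,\bar a]$ such that
\begin{enumerate}
\item[(1)] $H=H_{-a\1_J}$ is nonincreasing on $\R$ and nonnegative on $J$, and $\hat H(\Phi)=0$;
\item[(2)] if the counts are mixed Poisson, the solution of $G(x)=H(x)+c\int_0^xk(x-y)G(y)\dd y$, $x\geq0$, satisfies
\begin{equation}\label{eq:wn}
w_n:=\int_{I_n}e^{-\Phi x}G(x)\dd x\geq0\qquad\text{for all }n\geq0 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Write $J=(y_0,y_0+\tau]$ and $H_t=H_{-t\1_J}$ for $t\geq0$. The function $H_t(x)$ is continuous in $(t,x)$, and bounded for bounded $t$. By \eqref{eq:HV}, if $H_t\geq0$ on $J$ then $H_t$ is nonincreasing on $\R$.

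Choose $\varepsilon\in(0,\tau/2)$ with $k(\varepsilon)<k(\tau/2)$, and set $1/\bar a=\varepsilon(k(\tau/2)-k(\varepsilon))$. If $H_t>0$ on the closure of $J$, then
\[
H_t(y_0+\varepsilon)-H_t(y_0+\tau)\geq t\int_0^{\varepsilon}\big[k(\tau-y)-k(\varepsilon-y)\big]H_t(y_0+y)\dd y\geq\frac t{\bar a}H_t(y_0+\varepsilon),
\]
so $t<\bar a$. There is therefore a first $t_0\leq\bar a$ at which the minimum of $H_t$ on the closure of $J$ is zero. Then $H_{t_0}\leq0$ on $(0,\infty)$. Since $H_0=1$, the function $t\mapsto\hat H_t(\Phi)$ has a first zero $a\in(0,t_0]$. This proves (1).

Let $T$ be a positive multiple of $\Delta$, and $f_t=c\1_{(0,T]}-t\1_J$. Splitting the chains at their first positive point gives
\[
D(f_t)=D(-t\1_J)+\kappa c\int_0^TH_t(x)Z_c(T-x)\dd x .
\]
By \eqref{eq:renewal}, $e^{-\Phi T}D(f_t)$ converges to $\kappa c^2\beta\,\Phi^{-1}\hat H_t(\Phi)$ as $T\to\infty$, uniformly for $t\in[0,a]$. Given $a'<a$, it follows that $D(f_t)>0$ for all $t\in[0,a']$ once $T$ is large.

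On $[0,T]$ we have $V_{f_{a'}}(x)=Z_c(T-x)$, and $H_{f_{a'}}$ is the function $G_{a'}$ defined like $G$ with $H_{a'}$ in place of $H$. Lemma~\ref{lem:mono} gives $\int_{I_n}G_{a'}(x)Z_c(T-x)\dd x\geq0$ for large $T$. Multiply by $e^{-\Phi T}$, let $T\to\infty$, and then let $a'\uparrow a$.
\end{proof}

From now on, $H$, $G$ and $w_n$ are those of Lemma~\ref{lem:well}. We set $\rho=aH\1_J$. This function is nonnegative with positive integral, and
\begin{equation}\label{eq:Hrho}
H=1-k*\rho=H(\infty)+K*\rho .
\end{equation}
Let $\Omega=\mathbb C$ if $L$ has all exponential moments, and $\Omega=\{\re s>0\}$ otherwise. By \eqref{eq:Psi}, $\hat k$ is meromorphic in $\Omega$. So is
\begin{equation}\label{eq:Hhat}
\hat H(s)=\frac1s-\int_J\rho(y)e^{-sy}\Big[\hat k(s)-\int_0^{-y}e^{-sx}k(x)\dd x\Big]\dd y .
\end{equation}
Both are $O(1/|s|)$ at infinity in every half-plane $\{\re s\geq b\}\subset\Omega$. For $\hat k$, this holds because $\varphi$ is bounded there. For $\hat H$, use the monotonicity of $H$ when $\re s\geq1$, and \eqref{eq:Hhat} with the monotonicity of $k$ when $\re s\leq1$.

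We use the following consequence of the Paley--Wiener theorem. Suppose that a Laplace transform $\hat g$ extends meromorphically to $\{\re s\geq b\}$, is $O(1/|s|)$ at infinity there, and has no pole on the boundary. Subtracting the principal parts at its finitely many poles $s_j$ leaves a function of the Hardy space. Hence
\begin{equation}\label{eq:PW}
g(x)=\sum_jP_j(x)e^{s_jx}+e^{bx}\tilde g(x),\qquad \tilde g\in L^2(0,\infty),
\end{equation}
where $P_j$ is a polynomial, equal to the residue when the pole is simple.

The next lemma shows that, for almost every $c$, averaging over the grid cannot hide an oscillation.

\begin{lemma}\label{lem:osc}
There is a countable set $\mathcal N$, independent of the well, with the following property. Let $c>1$ with $c\notin\mathcal N$. If some non-real $s_1\in\Omega$ satisfies $\Psi(s_1)=c$ and $\hat H(s_1)\neq0$, then $w_n<0$ for some $n$.
\end{lemma}

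\begin{proof}
The function $\hat k$ tends to $0$ along vertical lines, so it has no imaginary period. For each integer $l\neq0$, the equation $\Psi(s)=\Psi(s+2\pi il/\Delta)$ thus has countably many solutions in $\Omega$. Let $\mathcal N$ consist of the values of $\Psi$ at these solutions and at its critical points.

We have $\hat G=\hat H/(1-c\hat k)$. By \eqref{eq:Hhat}, it is regular at the poles of $\hat k$, including $0$ if $\Omega=\mathbb C$. Its poles are therefore roots of $\Psi=c$, and they are simple. Since $c>1$, formula \eqref{eq:Psi} shows that a real root exceeds $\lambda$, hence equals $\Phi$. But $\Phi$ is not a pole, because $\hat H(\Phi)=0$. So all poles of $\hat G$ are non-real, and $s_1$ is one of them.

Apply \eqref{eq:PW} to $G$ with some $b<\re s_1$, and integrate over $I_n$:
\[
w_n=\sum_jC_j\zeta_j^n+O\big(e^{(b-\Phi)n\Delta}\big),\qquad \zeta_j=e^{(s_j-\Phi)\Delta},\qquad C_j=\frac{\zeta_j-1}{s_j-\Phi}\operatorname{Res}_{s_j}\hat G .
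\]
As $c\notin\mathcal N$, two distinct roots of $\Psi=c$ never differ by a multiple of $2\pi i/\Delta$. So the $\zeta_j$ are distinct. Applied to $s_j$ and $\bar s_j$, the same remark shows that they are non-real. In particular $C_j\neq0$.

The series $\sum w_nz^n$ thus extends meromorphically to $|z|<e^{(\Phi-b)\Delta}$, with at least one pole and none on the real axis. By Pringsheim's theorem, its coefficients cannot all be nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:counts}]
In each case we find $c$ and $J$ for which \eqref{eq:wn} fails.

\smallskip
\textit{Case (i).} The entire function $\varphi$ is nonconstant and bounded on a half-plane, so $\Psi$ is a transcendental meromorphic function. By Picard's theorem, it takes all values but at most two infinitely often. For $c>1$ the only real root is $\Phi$. We can thus fix $c>1$ outside $\mathcal N$, and a non-real $s_1$ with $\Psi(s_1)=c$. We show that $\hat H(s_1)\neq0$ if the well is far enough to the left.

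Let $\theta>0$ solve $\lambda\int_0^\infty e^{\theta x}\PP(L>x)\dd x=1$. The poles of $\hat K(s)=\kappa/s-\hat k(s)$ are zeros of $1-\lambda\int_0^\infty e^{-sx}\PP(L>x)\dd x$. There is a simple pole at $-\theta$, with residue $C\neq0$, and all the others have real part smaller than $-\theta$.

Let $\hat K^u$ be the meromorphic continuation of the Laplace transform of $K(u+\cdot)$. Apply \eqref{eq:PW} to $K$ with $b<\min(-\theta,\re s_1)$. Since $s_1$ and $\Phi$ are not poles of $\hat k$, we get
\[
e^{\theta u}\hat K^u(s)\xrightarrow[u\to\infty]{}\frac C{s+\theta},\qquad s\in\{s_1,\Phi\}.
\]
By \eqref{eq:Hrho}, $s\hat H(s)=H(\infty)+\int_J\rho(y)\,s\hat K^{-y}(s)\dd y$. This vanishes at $s=\Phi$, so
\[
s_1\hat H(s_1)=\int_J\rho(y)e^{\theta y}\Big[C\Big(\frac{s_1}{s_1+\theta}-\frac\Phi{\Phi+\theta}\Big)+o(1)\Big]\dd y ,
\]
where the term $o(1)$ depends only on $y$ and tends to $0$ as $y\to-\infty$. The constant in the bracket is not zero, and $\rho\geq0$ has positive integral. Hence $\hat H(s_1)\neq0$ for a distant well, and Lemma~\ref{lem:osc} applies.

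\smallskip
\textit{Case (ii).} Take $J=(-\tau,0]$. We first find $\sigma_0>\lambda$, independent of $c$, such that $\hat H$ has no non-real zero with $\re s>\sigma_0$. By \eqref{eq:Hrho}, $H'=-aq$ almost everywhere, where
\[
q(x)=\int\big(H\1_{[-\tau,0)}\big)(x-u)\,k(\mathrm du).
\]
In particular $H$ is $\bar a\kappa$-Lipschitz, and $H(-\tau)=1$. By \eqref{eq:k}, the measure $k(\mathrm du)$ charges every subinterval of $(\tau/2,\infty)$. Therefore
\[
q(0)\geq q_0:=\int_{(0,\tau]}\big(1-\bar a\kappa(\tau-u)\big)_+\,k(\mathrm du)>0 .
\]
Moreover $q$ is right-continuous, and $|\mathrm dq|\leq M$ for a finite measure $M$ independent of $c$. One can take the convolution of $k(\mathrm du)$ with the sum of $\bar a\kappa\1_J(y)\dd y$ and of the unit masses at $-\tau$ and $0$.

We have $s\hat q(s)=q(0)+\int_{(0,\infty)}e^{-sx}\dd q(x)$. For $s=\sigma+i\omega$ with $\sigma>0$, the bound $|\im(\bar se^{-sx})|\leq|\omega|(1+\sigma x)e^{-\sigma x}$ gives
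\[
|s|^2\,|\im\hat q(s)|\geq|\omega|\Big(q_0-\int_{(0,\infty)}(1+\sigma x)e^{-\sigma x}M(\mathrm dx)\Big).
\]
The last factor is positive for $\sigma$ larger than some $\sigma_0>\lambda$. For such non-real $s$, the number $s\hat H(s)=H(0)-a\hat q(s)$ is not real, hence not zero.

We next show that $\hat k$ takes a positive value at some non-real point of $\{\re s>\sigma_0\}$. Suppose not. By the open mapping theorem, $\hat k$ omits $[0,\infty)$ on the upper half of this half-plane, and so has an argument in $(-2\pi,0)$ there. This argument tends to $0$ on the real axis, where $\hat k>0$ and $\hat k'<0$. By symmetry, $\hat k$ has a holomorphic logarithm on the half-plane, real on the real axis, with imaginary part in $(-2\pi,2\pi)$. Then $\re\hat k^{1/4}$ is a positive harmonic function. Harnack's inequality gives $\hat k(s)\geq C's^{-4}$ for large real $s$, with $C'>0$. But (ii) implies $\varphi(s)=o(s^{-3})$, hence $\hat k(s)=o(s^{-4})$, a contradiction.

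The positive values taken by $\Psi$ at non-real points of $\{\re s>\sigma_0\}$ thus form a nonempty open set. They exceed $1$, since $|\hat k(s)|<\hat k(\lambda)=1$ there. Choose $c$ among them and outside $\mathcal N$, and apply Lemma~\ref{lem:osc}.

\smallskip
\textit{Case (iii).} Let $L$ have shape $\gamma>1$ and rate $\mu$. Take $J=(-\tau,0]$ and $c=1+\varepsilon$ with $0<\varepsilon<1$. We show that, for small $\varepsilon$, $G$ is negative on a whole interval $I_n$.

By Rouch\'e's theorem, $\Phi$ is the only root of $s-\lambda=\varepsilon\lambda\varphi(s)$ with $\re s\geq0$. By \eqref{eq:Kchat} and \eqref{eq:PW}, $K_c$ is then in $L^2(\R)$, and its two-sided transform on the imaginary axis is $1/(c-\Psi)$. Now $1/(1-\Psi(s))=\lambda\varphi(s)/(\lambda-s)$ is the transform of the density $j$ of $L-E$, where $E$ is an independent exponential variable of rate $\lambda$. Hence
\begin{equation}\label{eq:series}
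K_c=\sum_{n\geq1}(-\varepsilon)^{n-1}j^{*n},\qquad c\int_\R K_c=1 .
\end{equation}
For small negative $\re s$ the two-sided transform of $K$ is $-1/\Psi$, which gives $K-cK_c*K=K_c$. With \eqref{eq:Hrho}, this yields $H-cK_c*H=K_c*\rho$. On the other hand, by \eqref{eq:Kc} and $\hat H(\Phi)=0$,
\[
G(x)=H(x)+c\int_0^\infty k_c(x-y)H(y)\dd y=H(x)-c\int_0^\infty K_c(x-y)H(y)\dd y .
\]
Combining the two identities, we obtain
\begin{equation}\label{eq:Grep}
G(x)=\int_{-\infty}^0K_c(x-y)\tilde\rho(y)\dd y,\qquad \tilde\rho=\rho+cH .
\end{equation}
Here $0\leq\tilde\rho\leq\bar a+2$ on $(-\infty,0]$, and $\tilde\rho\geq1$ on $(-\infty,-\tau]$.

Set $B=\lambda\mu^\gamma/(\lambda+\mu)$ and $\delta=(\varepsilon B)^{1/\gamma}$. Let $S_n$ be Gamma with shape $n$ and rate $\lambda+\mu$. For $x>0$ we have $j^{*n}(x)=B^ne^{-\mu x}\,\E[(x+S_n)^{n\gamma-1}]/\Gamma(n\gamma)$. So \eqref{eq:series} reads
\[
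K_c(x)=B\delta^{1-\gamma}e^{-\mu x}e_\delta(\delta x),\qquad e_\delta(t)=\sum_{n\geq1}(-1)^{n-1}\frac{\E[(t+\delta S_n)^{n\gamma-1}]}{\Gamma(n\gamma)} .
\]
The inequality $y^p/\Gamma(p+1)\leq2^{-p}e^{2y}$ shows that $|e_\delta(t)|\leq C''e^{2t}$ for small $\delta$, and that $e_\delta\to e_0$ locally uniformly as $\delta\to0$.

For $s>1$ we have $\hat e_0(s)=1/(1+s^\gamma)$. If $e_0$ were nonnegative, this would hold for all $s>0$ by Landau's theorem, and $1/(1+s^\gamma)$ would be convex. It is not, since it is decreasing and its derivative vanishes at $0$. So $e_0(t_1)<0$ for some $t_1>0$. By \eqref{eq:Grep} and dominated convergence, uniformly for $x\in[t_1/\delta,t_1/\delta+2\Delta]$,
\[
B^{-1}\delta^{\gamma-1}e^{\mu x}G(x)=e_0(t_1)\int_{-\infty}^0e^{\mu y}\tilde\rho(y)\dd y+o(1)\qquad(\delta\to0).
\]
The integral is at least $e^{-\mu\tau}/\mu$. For small $\delta$, $G$ is therefore negative on an interval of length $2\Delta$, which contains some $I_n$.
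\end{proof}

\subsection{Proof of Theorem \ref{th:test}}
\label{pf:test}

\begin{proof}
If the counts are mixed Poisson, their law is allowed by $\mathcal H_0$, so no test has power above its level. The same holds for isolation times that form a Cox process.

Let $\mathcal C_l\subset\ell^1(\mathbb N^l)$ be the convex set of mixed Poisson laws in dimension $l$. It is closed, because the mixing laws of a convergent sequence are tight. A mixing law is determined by the mixture, through its Laplace transform. By Kolmogorov's extension theorem, a stationary sequence is thus mixed Poisson as soon as the law of $(Y_0,\dots,Y_{l-1})$ lies in $\mathcal C_l$ for every $l$.

By the Hahn--Banach theorem, for each law $P\notin\mathcal C_l$ there is a function $\chi:\mathbb N^l\to[-1,1]$ with positive mean under $P$ and nonpositive mean under every law of $\mathcal C_l$. Since $\ell^1$ is separable, countably many such functions serve for all $l$ and all $P$. Call them $\chi_1,\chi_2,\dots$, with dimensions $l_1,l_2,\dots$ Let $T_j$ be the sum of the values of $\chi_j$ on the first $b_j=\lfloor n/l_j\rfloor$ disjoint blocks of $l_j$ observations. Reject $\mathcal H_0$ if
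\[
T_j>\sqrt{2b_j\log(2^j/\alpha)}\qquad\text{for some }j .
\]
Under $\mathcal H_0$ and given $\Lambda$, the terms of $T_j$ are independent with nonpositive means. Hoeffding's inequality bounds the probability of rejection by $\sum_j\alpha2^{-j}=\alpha$.

Under the epidemic, $N$ is a stationary Poisson cluster process, hence mixing \cite[Section 12.3]{DVJ}. If its counts are not mixed Poisson, some $T_j/b_j$ has a positive almost sure limit, and the power tends to $1$.

For exact times, run these tests at all meshes $2^{-i}$, $i\geq1$, with levels $\alpha2^{-i}$. If $N$ is not Cox, its counts are not mixed Poisson for one of these meshes, by Steps 1 to 3 of the proof of Theorem~\ref{th:cox}.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Usual infectious periods}

Table~\ref{tab} follows from Corollary~\ref{cor} and Theorem~\ref{th:counts}. It holds for all $\nu>0$, all $\lambda>0$ with $R<1$, and every positive reporting probability. The distributions in its first two rows are mixtures of exponentials.

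\begin{table}[ht]
\caption{Detectability of transmission against an arbitrary random environment}
\label{tab}
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Infectious period & Transmission is detectable & Reason\\
\midrule
Exponential, hyperexponential, Lomax & no, even from exact times & Corollary~\ref{cor}\\
Gamma or Weibull, shape $<1$ & no, even from exact times & Corollary~\ref{cor}\\
Gamma, shape $>1$ & yes, from counts at any mesh & Theorem~\ref{th:counts} (iii)\\
Weibull, shape $>1$ & yes, from counts at any mesh & Theorem~\ref{th:counts} (i)\\
Bounded above & yes, from counts at any mesh & Theorem~\ref{th:counts} (i)\\
Log-normal, inverse Gaussian & yes, from counts at any mesh & Theorem~\ref{th:counts} (ii)\\
Bounded away from zero & yes, from counts at any mesh & Theorem~\ref{th:counts} (ii)\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

For an exponential period of rate $\mu$, we have $\Psi(s)=(s^2+(\mu-\lambda)s)/(\lambda\mu)$. The process $\xi$ is then a Brownian motion with drift, and we recover the case of \cite{CW}. A positive estimate of $\lambda$ in the model of \cite{BSM} is therefore evidence of transmission only through the assumptions made on the environment and the delays. Adding any fixed positive delay to the exponential period makes transmission detectable without such assumptions, as long as $R<1$.

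\subsection{A threshold in the contact rate}

If \eqref{eq:criterion} holds for some $\lambda$, it holds for every larger one. Stronger transmission can thus be harder to detect. Consider the period defined by
\[
\frac1{\varphi(s)}=1+\frac s4+\frac14\int_0^1(1-e^{-sx})e^x\dd x .
\]
It is the value of a subordinator at an independent exponential time, and has mean $1/2$. Here $m(x)=\frac14e^x\1_{x<1}$, so $N$ is Cox if and only if $\lambda\geq1$. Transmission is detectable from the isolation times when $0<R<1/2$, and undetectable when $1/2\leq R<1$.

\section{Conclusion}
\label{sec:ccl}

For a stationary subcritical birth and death process with immigration, we have computed the law of the isolation times and determined exactly when a random environment can reproduce it. The answer depends only on the contact rate and on the distribution of the infectious period. For the usual distributions, periodic counts lead to the same answer as exact times.

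Three questions remain open. We do not know whether, outside the cases of Theorem~\ref{th:counts}, the counts at one fixed mesh can be mixed Poisson although $N$ is not Cox. The tests of Theorem~\ref{th:test} are not explicit, and we give no bound on the length of record that they need. Finally, the linearization behind Theorem~\ref{th:law} uses a constant infectivity from infection to isolation, so latent periods would require a different approach.

\end{document}
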